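# Removing Inner-Level Variation from the Regret of Single-Loop Distributed Online Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed online bilevel optimization with time-varying inequality constraints and compressed communication. The single-loop algorithm of Li et al. has dynamic network regret $\mathcal O(T^{\max\{\theta,1-\theta\}}+T^\theta P_T+H_{1,T}+E_{1,T})$, where $\theta\in(0,1)$ and $P_T$, $H_{1,T}$, $E_{1,T}$ are the outer-level, inner-level and gradient path variations. We first give a randomized single-loop algorithm that makes the same number of oracle calls in every round and stores one pair of cost functions per agent. Its regret is $\mathcal O(T^\theta(1+P_T)+T^{1-\theta}(1+H_{1,T}/T)^\epsilon)$ for an arbitrarily small fixed $\epsilon>0$. Thus $H_{1,T}$ and $E_{1,T}$ disappear even when they grow linearly. In that regime the algorithm also attains $\mathcal O(\sqrt T)$ static regret with constraint violation $\mathcal O(\sqrt{T\log T})$, in place of $\mathcal O(T^{3/4})$, without Slater's condition. Furthermore, for agents that cannot store a cost, we construct a bounded and exactly unbiased hypergradient from $\mathcal O(p)$ calls in the worst case, where $p$ is the inner dimension. Finally, we prove that in high inner dimension the term $H_{1,T}+E_{1,T}$ is unavoidable if each inner cost is queried a bounded number of times. Without storage, the per-round budget needed for $\mathcal O(\sqrt T)$ static regret is $\Theta(\min\{p,\log T\})$.

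## I. Introduction

In bilevel optimization, the cost of a decision depends on the solution of a second optimization problem. Hyperparameter tuning and hierarchical resource allocation have this form. When the data arrive over time at different agents, both levels change in every round, and an agent can do only a limited amount of work before its next decision.

The authors of [2] introduce online bilevel optimization and bound the regret by the path lengths of the outer and inner solutions. The authors of [3], [4] treat nonconvex outer costs, again with a term for the movement of the inner solution. The authors of [5] remove this term from the local regret by an adaptive inner loop with $\mathcal O(T\log T)$ calls. Their single-loop algorithm for the same criterion retains it.

The closest work is that of Li, Yi, Wen, Shi, Chai and Yang [1], who consider a network with convex outer objective, time-varying constraints and compressed messages. Their main theorem gives a single-loop algorithm with dynamic network regret
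$$\mathcal O\big(T^{\max\{\theta,1-\theta\}}+T^\theta P_T+H_{1,T}+E_{1,T}\big)\tag{1}$$
and cumulative constraint violation $\mathcal O(T^{1-\theta/2})$, or $\mathcal O(T^{1-\theta})$ under Slater's condition. Bound (1) is linear as soon as the inner problem fluctuates by a constant amount per round, as it does for independent, identically distributed data. Their second algorithm removes $H_{1,T}+E_{1,T}$, but uses nested loops and $\mathcal O(T\log T+H_{1,T})$ calls. This leaves open whether a fixed amount of work per round can give the better guarantee.

Randomized telescoping [6], [7] is a standard way to remove the bias of an iterative solver. It has been applied to minimizers [8] and to hypergradients [9]. It keeps the *expected* work small, but a single estimate may need a long inner loop. It therefore does not meet a deadline in every round.

For the constraints, square-root rates without Slater's condition are known in centralized single-level problems. The authors of [10] obtain $\mathcal O(\sqrt T)$ static regret and $\mathcal O(\sqrt T\log T)$ violation through an exponential potential, and [11] gives an anytime method. Algorithms that project onto the revealed feasible sets yield dynamic guarantees [12] and smaller violation [13], [14]. These methods use the exact gradient of the cost and have all constraints at one place.

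The contributions of this paper, compared with [1] in Table I, are the following.

(i) Theorem 1 deletes $H_{1,T}+E_{1,T}$ from (1) whenever $H_{1,T}=\mathcal O(T)$. This includes every instance on which (1) improves on the trivial bound $\mathcal O(T)$. The assumptions on the problem, the calls per round and both violation bounds are unchanged. If a bound $\bar P$ on the comparator's path length is known, the violation is also $\mathcal O(T^{1-\theta}+\sqrt{(1+\bar P)T\log T})$ without Slater's condition.

(ii) Theorem 2 concerns agents that can query only the current costs. With a number of calls per round that does not depend on $T$, it removes $E_{1,T}$ and charges only the part of each inner-level jump that exceeds a chosen threshold.

(iii) Theorem 3 shows that the storage in (i) cannot be dispensed with. It also determines the order of the budget needed without storage.

**TABLE I. Comparison with [1] when $H_{1,T}=\mathcal O(T)$**

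| Algorithm | Calls per agent and round | Stored costs | Regret beyond $T^{\max\{\theta,1-\theta\}}+T^\theta P_T$ | Violation |
|---|---|---|---|---|
| [1, Alg. 1] | $4$ | none | $H_{1,T}+E_{1,T}$ | $T^{3/4}$ |
| [1, Alg. 2] | $\mathcal O(\log T)$ on average | none | $0$ | $T^{3/4}$ |
| Algorithm 1 | $4$ | one pair | $0$ | $\sqrt{T\log T}$ |
| Algorithm 2 | $12p+\mathcal O(\log(2+R))$ | none | $\sum_t[\Delta_t-R]_+$ | $\sqrt{T\log T}$ |

*Notes:* The last column refers to the tuning for static regret with $\theta=1/2$, without Slater's condition. $\Delta_t$ is the jump of the inner solution after round $t$, and $R\ge0$ is a parameter.

Section II states the problem. Sections III and IV present the two algorithms, Section V gives the lower bound, and Section VI concludes. The theorems are proved in the Appendix.

*Notations:* $[N]=\{1,\dots,N\}$. $\|\cdot\|$ is the Euclidean or operator norm, $\mathcal P_{\mathcal X}$ is the Euclidean projection, and $[\cdot]_+$ is the componentwise positive part. Unless a range is shown, sums over $t$ and $i$ run over $[T]$ and $[N]$. Both $a\lesssim b$ and $a=\mathcal O(b)$ mean $a\le cb$. The factor $c$ may depend on the network, the constants in the assumptions, the diameter of $\mathcal X$, $\theta$, $\epsilon$ and $\max_i\sup_{x\in\mathcal X}\|y^*_{i,1}(x)\|$. It does not otherwise depend on the dimensions, and it is independent of $T$, $\bar P$, $R$ and the comparator.

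## II. Preliminaries and Problem Formulation

### A. Graph Theory

There are $N$ agents on a directed graph $\mathcal G=([N],\mathcal E)$, and agent $i$ hears agent $j$ if $(j,i)\in\mathcal E$.

**Assumption 1.** $\mathcal G$ is strongly connected. The mixing matrix $W$ is doubly stochastic, with $W_{ij}>0$ exactly when $i=j$ or $(j,i)\in\mathcal E$.

The matrix $W^\top W$ is then stochastic, irreducible and positive semidefinite. Hence $\sigma=\|W-\mathbf 1\mathbf 1^\top/N\|<1$.

### B. Problem Formulation

Let $\mathcal X\subset\mathbb R^q$ be compact and convex, with diameter $D>0$. The problem of round $t$ is
$$\min_{x\in\mathcal X}\ f_t(x)=\frac1N\sum_iF_{i,t}(x)\quad\text{s.t.}\quad h_t(x)=\mathrm{col}(h_{1,t}(x),\dots,h_{N,t}(x))\le0,\tag{2}$$
where
$$F_{i,t}(x)=f_{i,t}(x,y^*_{i,t}(x)),\qquad y^*_{i,t}(x)=\arg\min_{y\in\mathbb R^p}g_{i,t}(x,y).$$
The functions are arbitrary but fixed before the run. Agent $i$ commits to $x_{i,t}\in\mathcal X$ and then gains access to $f_{i,t}$, $g_{i,t}$ and $h_{i,t}$. An *oracle call* evaluates one of $\nabla f$, $\nabla_yg$, $\nabla^2_{yy}g\,v$ and $\nabla^2_{xy}g\,v$ at chosen arguments. Each agent also evaluates $h_{i,t}$ and its Jacobian once per round.

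A comparator $u=(u_1,\dots,u_T)\in\mathcal X^T$ is *feasible* if $h_t(u_t)\le0$ for all $t$. Its path length is $P(u)=\sum_{t<T}\|u_{t+1}-u_t\|$. Define
$$\text{Net-Reg}(T;u)=\frac1N\sum_{i,t}\big[f_t(x_{i,t})-f_t(u_t)\big],\qquad \text{Net-CCV}(T)=\frac1N\sum_{i,t}\|[h_t(x_{i,t})]_+\|.$$
Taking $u_t=x_t^*$, a solution of (2), gives the dynamic network regret $\text{Net-Reg}(T)$ and the variation $P_T=P(x^*)$. The best constant feasible comparator gives the static network regret $\text{Net-SReg}(T)$.

The other two variations in (1) are
$$H_{1,T}=\sum_{t<T}\Delta_t,\qquad \Delta_t=\max_i\sup_{x\in\mathcal X}\|y^*_{i,t+1}(x)-y^*_{i,t}(x)\|,$$
$$E_{1,T}=\sum_{t<T}\Big(\sup_{i,x,y}\|\nabla^2_{yy}(g_{i,t+1}-g_{i,t})(x,y)\|+\sup_{i,x,y}\|\nabla_y(f_{i,t+1}-f_{i,t})(x,y)\|\Big).$$

We use the assumptions of [1]. All constants are uniform in $i$ and $t$.

**Assumption 2.** $\nabla f_{i,t}$ is Lipschitz and bounded by $C_f$. The average $f_t$ is convex on $\mathcal X$.

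**Assumption 3.** $g_{i,t}$ is twice continuously differentiable, with $0\prec\mu I\preceq\nabla^2_{yy}g_{i,t}\preceq LI$ and $\|\nabla^2_{xy}g_{i,t}\|\le C_g$. Both $\nabla^2_{yy}g_{i,t}$ and $\nabla^2_{xy}g_{i,t}$ are $M$-Lipschitz, where $M>0$.

**Assumption 4.** The components of $h_{i,t}$ are convex, and $\|\nabla h_{i,t}\|\le G_h$, where $G_h>0$. The set $\Omega=\{x\in\mathcal X:h_t(x)\le0\ \forall t\in[T]\}$ is nonempty.

**Assumption 5.** The compressor satisfies $\mathbb E\|\mathcal C(x)-x\|^2\le C$ for all $x$. Different calls use independent randomness.

**Assumption 6 (Slater's condition).** There are $x^{\rm s}\in\mathcal X$ and $\varsigma>0$ with $h_t(x^{\rm s})\le-\varsigma\mathbf 1$ for all $t\in[T]$.

The individual functions $F_{i,t}$ need not be convex. Throughout,
$$\kappa=L/\mu,\qquad\rho=1-1/(2\kappa),\qquad L_y=C_g/\mu,\qquad G=C_f(1+L_y).$$
By the implicit function theorem, the hypergradient is $\nabla F_{i,t}(x)=\bar\nabla f_{i,t}(x,y^*_{i,t}(x))$, where
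$$\bar\nabla f_{i,t}=\nabla_xf_{i,t}-\nabla^2_{xy}g_{i,t}\,[\nabla^2_{yy}g_{i,t}]^{-1}\nabla_yf_{i,t}.\tag{3}$$

**Remark 1.** Algorithm 1 keeps one previously revealed pair $(f_{i,r},g_{i,r})$ and queries it in later rounds. This is compatible with the protocol of [1], in which the functions are revealed to the agent, and the algorithm class of [5] explicitly allows queries to past functions. The algorithms of [1] do not use this freedom. Sections IV and V treat the case where it is absent.

## III. Single-Loop Sample-and-Hold Distributed Online Primal–Dual Algorithm

This section describes the single-loop algorithm and states its guarantees without and with Slater's condition.

### A. Algorithm Description

The outer update is that of [1] with the Euclidean mirror map. Its dual step goes back to [15]. Given a vector $\omega_{i,t}$ that stands in for the hypergradient, set
$$\hat z_{j,t}=\mathcal P_{\mathcal X}\big(\hat z_{j,t-1}+s_t\,\mathcal C((z_{j,t}-\hat z_{j,t-1})/s_t)\big),\qquad x_{i,t}=\sum_jW_{ij}\hat z_{j,t},\tag{4}$$
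$$\varphi_{i,t}=[h_{i,t}(x_{i,t})]_+,\qquad z_{i,t+1}=\mathcal P_{\mathcal X}\big(x_{i,t}-\alpha_t\omega_{i,t}-\gamma\nabla h_{i,t}(x_{i,t})^\top\varphi_{i,t}\big).\tag{5}$$
We change how $\omega_{i,t}$ and $\alpha_t$ are chosen.

A tracker that takes one step on each new inner problem never catches up with a fast environment. We let it stay on one problem for a random time. In round $1$, and independently with probability $\pi$ in each later round, agent $i$ overwrites its stored triple $(f,g,x)$ by $(f_{i,t},g_{i,t},x_{i,t})$. Let $\tau_{i,t}\le t$ be the most recent round in which this happened. Then $\tau_{i,t}=r$ has probability
$$\pi_{r,t}=\pi(1-\pi)^{t-r}\quad(2\le r\le t),\qquad\pi_{1,t}=(1-\pi)^{t-1}.$$
In every round the agent takes one step of the usual trackers on the stored triple:
$$\begin{aligned}y_{i,t+1}&=y_{i,t}-L^{-1}\nabla_yg(x,y_{i,t}),\\ v_{i,t+1}&=v_{i,t}-L^{-1}\big(\nabla^2_{yy}g(x,y_{i,t+1})v_{i,t}-\nabla_yf(x,y_{i,t+1})\big),\\ d_{i,t}&=\nabla_xf(x,y_{i,t+1})-\nabla^2_{xy}g(x,y_{i,t+1})v_{i,t+1}.\end{aligned}\tag{6}$$
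It passes only the reweighted *increment* of $d_{i,t}$ to the outer update:
$$\omega_{i,t}=\frac{d_{i,t}-\mathbb 1\{\tau_{i,t}<t\}\,d_{i,t-1}}{\pi_{\tau_{i,t},t}}.\tag{7}$$
The increments that belong to round $r$ telescope to $\nabla F_{i,r}(x_{i,r})$, and each is divided by the probability that it is computed. This is the randomized sum of [6], [7], delivered one term per round. A single $\omega_{i,t}$ is not an unbiased estimate of the current hypergradient. We show instead that the total error along the trajectory is small.

All agents use the step size $\alpha_t=2^{-\ell_t}$, which is halved when some agent has accumulated too much violation at its present value. Let $Q_{i,t}$ be the sum of $\|\varphi_{i,r}\|^2$ over the rounds $r\le t$ with $\ell_r=\ell_t$. Call $r$ an *alarm round* if it is a positive multiple of $N$ and $\max_iQ_{i,r}\ge\bar Q$. By forwarding the logical OR of one bit for $N$ rounds, all agents learn by round $r+N$ whether $r$ was an alarm round. They set $\ell_1=0$ and
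$$\ell_{t+1}=\max\big\{\ell_t,\ \lceil\theta\log_2(t+1)\rceil,\ \ell_{t-N}+1\big\},\tag{8}$$
where the third entry is present only if $t-N$ is an alarm round. This rule is a discrete form of the exponential weighting in [10].

> **Algorithm 1: Single-loop sample-and-hold algorithm**
>
> **Input:** $\theta,\pi,\gamma,\bar Q,\{s_t\}$.
>
> **Initialize:** $\hat z_{i,0}=0$, $z_{i,1}\in\mathcal X$, $y_{i,1}=v_{i,1}=0$, $d_{i,0}=0$, $\ell_1=0$.
>
> For $t=1,2,\dots$, each agent $i$ does the following.
> 1. Broadcast the compressed vector and the alarm bit, and play $x_{i,t}$ from (4).
> 2. If $t=1$, and otherwise with probability $\pi$, store $(f_{i,t},g_{i,t},x_{i,t})$.
> 3. Compute $\omega_{i,t}$ by (6) and (7).
> 4. Compute $z_{i,t+1}$ by (5) and $\ell_{t+1}$ by (8).

Every round uses four oracle calls and one compressed vector per agent, as in [1, Algorithm 1]. The alarm bit is not needed if $\bar Q=\infty$.

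### B. Performance Analysis

**Theorem 1.** *Let Assumptions 1–5 hold, and choose $\theta\in(0,1)$, $\epsilon\in(0,1-\theta)$ and $\bar P\in[0,\infty]$. Run Algorithm 1 with $\pi=1-\rho^{\epsilon/2}$ and*
$$s_t=t^{-1-\theta},\quad\gamma=\frac1{2G_h^2},\quad\bar Q=\frac{4A_0(1+\bar P)}\gamma,\quad A_0=ND\Big(D+2+\frac{2\sqrt C}\theta\Big).\tag{9}$$
*Put $S=T^{1-\theta}(1+H_{1,T}/T)^\epsilon$. For every $T$ and every feasible $u$ with $P(u)\le\bar P$,*
$$\mathbb E[\text{Net-Reg}(T;u)]=\mathcal O\big(T^\theta(1+P(u))+S\big),\tag{10}$$
$$\mathbb E[\text{Net-CCV}(T)]=\mathcal O\Big(\min\Big\{\sqrt{TS},\ S+\sqrt{(1+\bar P)T\log(2T)}\Big\}\Big).\tag{11}$$
*If Assumption 6 also holds, then*
$$\mathbb E[\text{Net-CCV}(T)]=\mathcal O(S).\tag{12}$$

*Proof:* See Appendix B. ∎

**Corollary 1.** *Under the conditions of Theorem 1, suppose that $H_{1,T}=\mathcal O(T)$ and $T\ge2$.*

*(i) With $\bar P=\infty$,*
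$$\mathbb E[\text{Net-Reg}(T)]=\mathcal O\big(T^{\max\{\theta,1-\theta\}}+T^\theta P_T\big),\qquad\mathbb E[\text{Net-CCV}(T)]=\mathcal O(T^{1-\theta/2}).$$
*Under Assumption 6 the expected violation is $\mathcal O(T^{1-\theta})$.*

*(ii) With $\theta=1/2$ and $\bar P=0$,*
$$\mathbb E[\text{Net-SReg}(T)]=\mathcal O(\sqrt T),\qquad\mathbb E[\text{Net-CCV}(T)]=\mathcal O(\sqrt{T\log T}).$$

*(iii) If $P_T\le T^a$ with $a\in[0,1)$, then $\theta=(1-a)/2$ and $\bar P=T^a$ give*
$$\mathbb E[\text{Net-Reg}(T)]=\mathcal O(T^{(1+a)/2}),\qquad\mathbb E[\text{Net-CCV}(T)]=\mathcal O\big(T^{(1+a)/2}\sqrt{\log T}\big).$$

**Remark 2.** The condition $H_{1,T}=\mathcal O(T)$ holds, for example, whenever the inner solutions stay in a bounded set, which the algorithm need not know. Part (i) gives the bounds of the multi-loop result [1, Theorem 2] at single-loop cost and without knowledge of $T$. In (iii), the same $\theta$ gives violation $\mathcal O(T^{(3+a)/4})$ in [1]. The regret order $T^{(1+a)/2}$ is optimal over comparators of path length $T^a$, already for single-level linear costs [16]. If $H_{1,T}/T$ is unbounded, (10) can still be sublinear while (1) cannot. In that case (11) and (12) carry a small power of $H_{1,T}/T$ that the violation bounds of [1] do not.

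## IV. Fixed-Budget Distributed Online Primal–Dual Algorithm Without Stored Costs

We now suppose that the costs of a round can be queried only during that round.

### A. Algorithm Description

We keep (4), (5) and (8), and build $\omega_{i,t}$ from a fixed number of calls. The idea is to reach the deep terms of a telescoping sum by guessing. A random point lands within relative distance $2^{-k}$ of the inner solution with probability about $2^{-kp}$. From such a point, $2p$ steps with a frozen Hessian reduce the error by a factor of about $2^{-2kp}$. This gain pays for the importance weights of two guesses.

Fix $R\ge0$. Let $\delta=\mu^2/(8\kappa M)$, and let $K$ be the least integer such that
$$\rho^K\le1/2,\qquad\rho^K(L_yD+R)\le\delta/(4L).\tag{13}$$
Thus $K=\mathcal O(\log(2+R))$. For the current agent and round, abbreviate
$$\mathsf g(y)=\nabla_yg_{i,t}(x_{i,t},y),\qquad\mathsf H(y)=\nabla^2_{yy}g_{i,t}(x_{i,t},y).$$
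For $a\in\mathbb R^p$, run the classical chord method and evaluate (3) at its last iterate:
$$a^0=a,\qquad a^{n+1}=a^n-\mathsf H(a)^{-1}\mathsf g(a^n),\qquad\Psi(a)=\bar\nabla f_{i,t}(x_{i,t},a^{2p}).\tag{14}$$
For $k\ge0$, define the weight
$$\lambda_k(a)=\mathbb 1\{\|\mathsf g(a)\|\le2^{-k}\delta\}\,\det\big(2^{k+1}\mathsf H(a)/\mu\big).$$
The determinant is the Jacobian of a change of variables, as in the Kac–Rice formula. It makes the mean of the weight known exactly, although the inner solution is unknown.

Given $\bar y$ with $\|\mathsf g(\bar y)\|\le\delta$, draw $a$ and $a'$ uniformly from the ball $\mathcal B$ with center $\bar y$ and radius $2\delta/\mu$. Draw $k\ge0$ with probability $2^{-k-1}$. The three draws are independent. Set
$$\omega_{i,t}=\Psi(\bar y)+\lambda_0(a)\big(\Psi(a)-\Psi(\bar y)\big)+2^{k+1}\lambda_k(a)\lambda_{k+1}(a')\big(\Psi(a')-\Psi(a)\big).\tag{15}$$

> **Algorithm 2: Fixed-budget algorithm without stored costs**
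>
> Run Algorithm 1 with Steps 2 and 3 replaced as follows.
>
> 2. From $y_{i,t}$, take $K$ gradient steps of size $1/L$ on $g_{i,t}(x_{i,t},\cdot)$. Call the result $\bar y=y_{i,t+1}$.
> 3. If $\|\mathsf g(\bar y)\|\le\delta$, compute $\omega_{i,t}$ by (15). Otherwise set $\omega_{i,t}=0$.

### B. Performance Analysis

**Theorem 2.** *Let Assumptions 1–5 hold, and run Algorithm 2 with $\theta\in(0,1)$, $\bar P\in[0,\infty]$, $R\ge0$ and the parameters (9). In every round, each agent makes at most $K+12p+6$ oracle calls, all to its current costs. For every $T$ and every feasible $u$ with $P(u)\le\bar P$,*
$$\mathbb E[\text{Net-Reg}(T;u)]=\mathcal O\Big(T^{\max\{\theta,1-\theta\}}+T^\theta P(u)+\sum_{t<T}[\Delta_t-R]_+\Big).\tag{16}$$
*Bound (11) holds with $S=T^{1-\theta}$, and so does (12) under Assumption 6.*

*Proof:* See Appendix C. ∎

**Remark 3.** The last term in (16) is at most $H_{1,T}$, and it vanishes if no jump exceeds $R$. With $\bar P=\infty$, the bounds of Theorem 2 are therefore at least as good in order as those of [1, Theorem 1] on every instance. The dimension $p$ enters the budget but not the regret. As in [1], we count calls to exact oracles. Algorithm 2 also factors $p\times p$ matrices, so Algorithm 1 is preferable when a cost can be stored.

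## V. Lower Bound

Call a randomized algorithm *$B$-limited* if, on every run, it evaluates $g_{i,t}$, $\nabla_yg_{i,t}$ or $\nabla^2_{yy}g_{i,t}\,v$ at most $B$ times in total for each pair $(i,t)$. It may be centralized, and it may know all $f_{i,t}$, $h_{i,t}$ and $\nabla^2_{xy}g_{i,t}$. For example, [1, Algorithm 1] is $2$-limited. Algorithm 1 above is not $B$-limited for any fixed $B$, because its holding times are unbounded.

**Theorem 3.** *Let $B\ge1$, $p\ge2B+1$, $T\ge1$ and $V\ge3$. For every $B$-limited algorithm there is an instance with $q=1$ that satisfies Assumptions 2–4 and 6 with absolute constants, has $\|y^*_{i,t}(x)\|\le1$, $\Delta_t\le1$ and $H_{1,T}+E_{1,T}\le V$, and on which*
$$\mathbb E[\text{Net-SReg}(T)]\ge\frac{\min\{T,V\}}{12N\cdot300^{2B+1}}.\tag{17}$$
*There is a constant $c_B$, depending only on $B$, such that for $p\ge c_B\log(2T)$ the instance can be chosen with one point that solves (2) in every round. Then $P_T=0$, and (17) also holds for $\text{Net-Reg}(T)$.*

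*Proof:* See Appendix D. ∎

Thus the additive term in (1) has the right order for the class that contains [1, Algorithm 1]. A sharper analysis of that algorithm could not give Theorem 1.

**Corollary 2.** *Fix the network, and consider instances with $\Delta_t\le1$ and the constants of Theorem 3. For algorithms that query only the current costs, the least per-round budget that gives expected static regret $\mathcal O(\sqrt T)$, uniformly in $p$, is $\Theta(\min\{p,\log T\})$ for large $T$.*

*Proof:* If the budget $B$ is less than $p/2$, then (17) with $V=3T$ forces $300^{2B+1}\gtrsim\sqrt T$, so $B=\Omega(\log T)$. Conversely, Theorem 2 with $R=1$ and $\theta=1/2$ uses $\mathcal O(p)$ calls. For $\mathcal O(\log T)$ calls, use an inner loop as in [1, Algorithm 2]: apply (6) to the current costs $\lceil\log T/\log(1/\rho)\rceil$ times, and let $\omega_{i,t}$ be the last value of $d$. The starting errors $e_t=\|y_{i,t}-y^*_{i,t}(x_{i,t})\|$ satisfy $e_{t+1}\le\rho e_t+L_yD+1$, so they are bounded. By Lemma 2 the error of $\omega_{i,t}$ is $\mathcal O(1/T)$, and Lemma 3 applies with $\theta=1/2$, $S=\sqrt T$ and $J=0$. ∎

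**Remark 4.** Lower bounds for matrix inversion from matrix–vector products appear in [17]–[19]. They concern the accuracy attainable for one matrix. An online algorithm can average noisy estimates over many matrices, so we need to bound the *bias* from below. Lemma 6 does this with two matrix distributions whose query transcripts have exactly the same law.

## VI. Conclusions

A single-loop distributed algorithm can tolerate linear inner-level and gradient variation at no cost in the order of its regret, provided that each agent holds one pair of costs for a random time. Without this storage, $\Theta(\min\{p,\log T\})$ calls per round are necessary and sufficient for square-root static regret. The guarantees are in expectation, for sequences fixed in advance. We have not determined the best dependence on a superlinear $H_{1,T}$, and the improved violation bound requires a known $\bar P$.

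## Appendix

Let $\mathcal F_t$ be generated by all randomness up to and including the choice of $x_{1,t},\dots,x_{N,t}$. It excludes the draws made afterwards in round $t$ to form $\omega_{i,t}$.

### A. Useful Lemmas

The first two lemmas are standard.

**Lemma 1.** *The map $\bar\nabla f_{i,t}$ is bounded by $G$ and $\bar L$-Lipschitz, $y^*_{i,t}$ is $L_y$-Lipschitz, and $\nabla F_{i,t}$ is $L_F$-Lipschitz, where $\bar L,L_F\lesssim1$.*

*Proof:* The inverse Hessian is bounded by $1/\mu$ and is $M/\mu^2$-Lipschitz. Hence (3) is formed from bounded Lipschitz maps by sums and products. Implicit differentiation gives $\|\nabla y^*_{i,t}\|\le L_y$, so we may take $L_F=\bar L(1+L_y)$. ∎

**Lemma 2.** *Apply (6) $n$ times to a fixed triple $(f_{i,r},g_{i,r},x)$, starting from $(y^0,v^0)$ with $\|v^0\|\le C_f/\mu$. Denote the results by $y^n,v^n,d^n$, and put $d^0=0$, $y^*=y^*_{i,r}(x)$ and $e=\|y^0-y^*\|$. For all $n\ge0$,*
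$$\|y^n-y^*\|\le\rho^ne,\quad\|v^n\|\le C_f/\mu,\quad\|d^n\|\le G,\quad\|d^n-\nabla F_{i,r}(x)\|\lesssim\min\{1,(1+e)\rho^n\}.$$

*Proof:* Let $\rho_0=1-1/\kappa<\rho$. Every symmetric matrix $H$ with spectrum in $[\mu,L]$ satisfies $\|I-H/L\|\le\rho_0$. Hence $\|y^n-y^*\|\le\rho_0^ne$ and $\|v^{n+1}\|\le\rho_0\|v^n\|+C_f/L$. This gives the first three bounds.

Let $v^*=[\nabla^2_{yy}g]^{-1}\nabla_yf$ at $(x,y^*)$. The map $y\mapsto\nabla^2_{yy}g(x,y)v^*-\nabla_yf(x,y)$ is Lipschitz and vanishes at $y^*$. Therefore
$$\|v^{n+1}-v^*\|\le\rho_0\|v^n-v^*\|+\mathcal O(\rho_0^{n+1}e),$$
so $\|v^n-v^*\|\lesssim(1+ne)\rho_0^n\lesssim(1+e)\rho^n$. For $n\ge1$ we have $\|d^n-\nabla F_{i,r}(x)\|\lesssim\|y^n-y^*\|+\|v^n-v^*\|$. For all $n\ge0$ this error is at most $2G$. ∎

The next lemma contains the whole analysis of the outer update.

**Lemma 3.** *Let Assumptions 1–5 hold. Run (4), (5) and (8) with the parameters (9) and with square-integrable vectors $\omega_{i,t}$ produced in round $t$. Let $S\ge T^{1-\theta}$ and $J\ge0$. Suppose that, for every $i$,*
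$$\sum_tt^{-\theta}\,\mathbb E\|\omega_{i,t}\|^2\lesssim S,\tag{18}$$
*and that, for every $(\mathcal F_t)$-adapted sequence with $\|w_t\|\le D$,*
$$\mathbb E\sum_t\langle\nabla F_{i,t}(x_{i,t})-\omega_{i,t},w_t\rangle\lesssim J+S+\Big(S\,\mathbb E\sum_{t<T}t^\theta\|w_{t+1}-w_t\|^2\Big)^{1/2}.\tag{19}$$
*Then $\mathbb E[\text{Net-Reg}(T;u)]\lesssim T^\theta(1+P(u))+S+J$ for every feasible $u$ with $P(u)\le\bar P$. Moreover, (11) holds, and (12) holds under Assumption 6.*

*Proof:* Put $u_{T+1}=u_T$, $P=P(u)$ and $\bar x_t=\frac1N\sum_ix_{i,t}$. Define
$$U_t=\sum_i\|x_{i,t}-u_t\|^2,\qquad\Phi_t=\sum_i\|\varphi_{i,t}\|^2,\qquad\xi_t=\Big(\sum_i\|x_{i,t}-\bar x_t\|^2\Big)^{1/2},$$
$$c_t=\sum_i\|\hat z_{i,t+1}-z_{i,t+1}\|,\qquad b_t=\sum_i\|\hat z_{i,t+1}-x_{i,t}\|,\qquad\Xi=\mathbb E\sum_t\frac{\Phi_t}{\alpha_t}.$$
The step size is nonincreasing, and $2^{-t}\le\alpha_t\le t^{-\theta}$. Since $\Omega\neq\emptyset$, we have $\|[h_{i,t}(x)]_+\|\le G_hD$ on $\mathcal X$. In particular $\Xi$ is finite. By Assumption 5 and nonexpansiveness of the projection, the conditional mean of $c_t^2$, given everything up to the end of round $t$, is at most $N^2Cs_{t+1}^2$. Also $\sum_ts_{t+1}\le1/\theta$.

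(i) *One round.* Convexity and $\varphi_{i,t}\ge0$ give
$$\langle\nabla h_{i,t}(x_{i,t})^\top\varphi_{i,t},x_{i,t}-u_t\rangle\ge\|\varphi_{i,t}\|^2-\varphi_{i,t}^\top h_{i,t}(u_t).$$
Expand the square in (5) and use $2\gamma^2G_h^2=\gamma$. This yields
$$\begin{aligned}\|z_{i,t+1}-u_t\|^2\le{}&\|x_{i,t}-u_t\|^2-2\alpha_t\langle\omega_{i,t},x_{i,t}-u_t\rangle+2\alpha_t^2\|\omega_{i,t}\|^2\\&-\gamma\|\varphi_{i,t}\|^2+2\gamma\varphi_{i,t}^\top h_{i,t}(u_t).\end{aligned}$$
Since $W$ is doubly stochastic and all points lie in $\mathcal X$,
$$U_{t+1}\le\sum_i\|\hat z_{i,t+1}-u_{t+1}\|^2\le\sum_i\|z_{i,t+1}-u_t\|^2+2Dc_t+2ND\|u_{t+1}-u_t\|.$$
Together these give
$$\begin{aligned}&2\alpha_t\sum_i\langle\omega_{i,t},x_{i,t}-u_t\rangle+\gamma\Phi_t-2\gamma\sum_i\varphi_{i,t}^\top h_{i,t}(u_t)\\&\qquad\le U_t-U_{t+1}+2Dc_t+2ND\|u_{t+1}-u_t\|+2\alpha_t^2\sum_i\|\omega_{i,t}\|^2.\end{aligned}\tag{20}$$
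By feasibility, $\varphi_{i,t}^\top h_{i,t}(u_t)\le0$.

(ii) *Weighted sum.* Divide (20) by $\alpha_t$ and sum over $t$. Using $U_t\le ND^2$, the monotonicity of $\alpha_t$, the conditional bound on $c_t$ and (18), we obtain
$$2\,\mathbb E\sum_{i,t}\langle\omega_{i,t},x_{i,t}-u_t\rangle+\gamma\Xi\le A_0(1+P)\,\mathbb E[1/\alpha_T]+\mathcal O(S).$$
By (8), either $\ell_T=\lceil\theta\log_2T\rceil$, or $\ell_T=\ell_r+1$ for an alarm round $r<T$. In the second case $\sum_t\Phi_t/\alpha_t\ge2^{\ell_r}\bar Q=\bar Q/(2\alpha_T)$. Hence
$$\mathbb E[1/\alpha_T]\le2T^\theta+2\Xi/\bar Q.\tag{21}$$
Since $P\le\bar P$, we have $2A_0(1+P)/\bar Q\le\gamma/2$. It follows that
$$\mathbb E\sum_{i,t}\langle\omega_{i,t},x_{i,t}-u_t\rangle+\frac\gamma4\Xi\lesssim T^\theta(1+P)+S.\tag{22}$$

(iii) *Disagreement.* From (4) and (5),
$$\xi_{t+1}\le\sigma(\xi_t+b_t),\qquad\|\bar x_{t+1}-\bar x_t\|\le b_t\le c_t+\sum_i\big(t^{-\theta}\|\omega_{i,t}\|+\gamma G_h\|\varphi_{i,t}\|\big).\tag{23}$$
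Unrolling the recursion and applying Cauchy–Schwarz gives $\xi_t^2\lesssim\sigma^{t-1}+\sum_{r<t}\sigma^{t-r}b_r^2$. Since $t^\theta\le r^\theta(t-r+1)$ for $r\le t$, and $t^\theta\le1/\alpha_t$,
$$\mathbb E\sum_tt^\theta(\xi_t^2+b_t^2)\lesssim1+\mathbb E\sum_tt^\theta b_t^2\lesssim S+\Xi.\tag{24}$$

(iv) *Regret.* Let $w_t=\bar x_t-u_t$. By Lemma 1 and the convexity of $f_t$ at $\bar x_t$, every agent $j$ satisfies
$$f_t(x_{j,t})-f_t(u_t)\le(G+L_FD)\xi_t+\frac1N\sum_i\langle\nabla F_{i,t}(x_{i,t}),w_t\rangle.$$
Furthermore, $\langle\omega_{i,t},w_t\rangle\le\langle\omega_{i,t},x_{i,t}-u_t\rangle+\|\omega_{i,t}\|\xi_t$. By Cauchy–Schwarz, (18) and (24),
$$\mathbb E\sum_t(1+\|\omega_{i,t}\|)\xi_t\lesssim\sqrt{S(S+\Xi)}.$$
By (23), (24) and $\|u_{t+1}-u_t\|\le D$,
$$\mathbb E\sum_{t<T}t^\theta\|w_{t+1}-w_t\|^2\lesssim S+\Xi+T^\theta P.$$
Combining these estimates with (19) and (22), we find
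$$N\,\mathbb E[\text{Net-Reg}(T;u)]+\frac\gamma4\Xi\lesssim T^\theta(1+P)+S+J+\sqrt{S\Xi}.$$
Young's inequality absorbs the last term into $\gamma\Xi/4+\mathcal O(S)$. This proves the regret bound.

(v) *Violation.* Since $\text{Net-CCV}(T)\lesssim T$ always, we may assume $S\le T$. From (18) and $S\ge T^{1-\theta}$ we get $\mathbb E\sum_tt^{-\theta}\|\omega_{i,t}\|\lesssim S$. We also have
$$\|[h_t(x_{j,t})]_+\|\le\sum_i\|\varphi_{i,t}\|+2NG_h\xi_t,\qquad\sum_t\xi_t\lesssim1+\sum_tb_t.$$
Thus (23) implies
$$\mathbb E[\text{Net-CCV}(T)]\lesssim S+\mathbb E\sum_{i,t}\|\varphi_{i,t}\|\lesssim S+\Big(T\,\mathbb E\sum_t\Phi_t\Big)^{1/2}.\tag{25}$$
Take a constant comparator $u\in\Omega$ and sum (20) without weights. This gives
$$\mathbb E\sum_t\Phi_t-2\,\mathbb E\sum_{i,t}\varphi_{i,t}^\top h_{i,t}(u)\lesssim S.$$
With (25), this proves the bound $\sqrt{TS}$ in (11). For $u=x^{\rm s}$ we have $-\varphi_{i,t}^\top h_{i,t}(u)\ge\varsigma\|\varphi_{i,t}\|$, so the first inequality in (25) gives (12). These two deductions follow [1], [15].

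For the other bound in (11), let $\bar P<\infty$. Inequality (22) with a constant $u\in\Omega$ gives
$$\Xi\lesssim T^\theta+S+\mathbb E\sum_{i,t}\|\omega_{i,t}\|\lesssim T^\theta S\le T^2.$$
By (21) and Jensen's inequality, $\mathbb E\,\ell_T\lesssim\log(2T)$. If $Q_{i,r}\ge\bar Q$, then (8) gives $\ell_{r+2N}>\ell_r$. Hence each agent accumulates squared violation at most $\bar Q+2NG_h^2D^2$ at each value of the step size. Therefore
$$\mathbb E\sum_t\Phi_t\le N(\bar Q+2NG_h^2D^2)(1+\mathbb E\,\ell_T)\lesssim(1+\bar P)\log(2T).$$
Substitution in (25) completes the proof. ∎

**Lemma 4.** *If $\|\mathsf g(\bar y)\|\le\delta$, then the vector (15) has mean $\nabla F_{i,t}(x_{i,t})$ over $(a,a',k)$. Its norm is always at most $G+6\bar L\delta/\mu$.*

*Proof:* Write $y^*=y^*_{i,t}(x_{i,t})$ and $\nabla F=\nabla F_{i,t}(x_{i,t})$. Let $\mathcal U_k=\{a:\|\mathsf g(a)\|\le2^{-k}\delta\}$. These sets decrease with $k$, and $\bar y\in\mathcal U_0$. By strong convexity, $\mathsf g$ is a $C^1$ diffeomorphism of $\mathbb R^p$, and $\mu\|a-\bar y\|\le\|\mathsf g(a)-\mathsf g(\bar y)\|$. Hence $\mathcal U_k\subseteq\mathcal B$.

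By a change of variables, $\int_{\mathcal U_k}\det\mathsf H(a)\,da$ is the volume of a ball of radius $2^{-k}\delta$. For each fixed $k$, therefore,
$$\mathbb E\lambda_k(a)=\Big(\frac{2^{k+1}}\mu\Big)^p\Big(\frac{2^{-k}\delta}{2\delta/\mu}\Big)^p=1,\qquad0\le\lambda_k\le(2^{k+1}\kappa)^p.\tag{26}$$

Let $a\in\mathcal U_k$, so that $\|a-y^*\|\le r_k:=2^{-k}\delta/\mu$. The iterates (14) satisfy
$$a^{n+1}-y^*=\mathsf H(a)^{-1}\int_0^1\big[\mathsf H(a)-\mathsf H(y^*+s(a^n-y^*))\big]ds\,(a^n-y^*).$$
If $\|a^n-y^*\|\le r_k$, the error contracts by the factor $2Mr_k/\mu=(2^{k+2}\kappa)^{-1}$. Induction and Lemma 1 give
$$\|\Psi(a)-\nabla F\|\le\bar Lr_k(2^{k+2}\kappa)^{-2p}\qquad(a\in\mathcal U_k).\tag{27}$$

The first term of (15) has norm at most $G$. By (26) and (27), the second has norm at most $2\bar Lr_0$. The third vanishes unless $a,a'\in\mathcal U_k$, and then its norm is at most
$$2^{k+1}(2^{k+2}\kappa)^{2p}\cdot2\bar Lr_k(2^{k+2}\kappa)^{-2p}=4\bar Lr_0.$$

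Finally, put $\psi_j=\mathbb E[\lambda_j(a)\Psi(a)]$. By (26) and (27), $\psi_j\to\nabla F$ geometrically. By independence and (26), the mean of (15) is $\psi_0+\sum_{j\ge0}(\psi_{j+1}-\psi_j)=\nabla F$. ∎

For the lower bound, let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. Let $\partial_{ab}$ be the derivative in the direction $(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top)/2$. Put $\partial=[\partial_{ab}]$ and $\mathcal D=\det\partial$. An orthogonal change of basis $O$ replaces $\partial$ by $O^\top\partial O$, so it leaves $\mathcal D$ unchanged. We use the symmetric Cayley identity, which goes back to Gårding.

**Lemma 5 ([20, Theorem 2.2]).** *Let $A\in\mathbb S^n$ be positive definite, $\beta\in\mathbb R$, and $\mathsf I,\mathsf J\subseteq[n]$ with $|\mathsf I|=|\mathsf J|=k$. Then*
$$\det(\partial_{\mathsf I\mathsf J})(\det A)^\beta=(-1)^{\sum_{a\in\mathsf I}a+\sum_{b\in\mathsf J}b}\Big[\prod_{j=0}^{k-1}\Big(\beta+\frac j2\Big)\Big](\det A)^{\beta-1}\det A_{\mathsf I^c\mathsf J^c}.$$

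**Lemma 6.** *Let $n=2B+1$. There are probability measures $\nu_+,\nu_-$ on $\{A\in\mathbb S^n:I\preceq A\preceq3I\}$ with the following properties.*

*(i) The means of $(A^{-1})_{11}$ under $\nu_\pm$ are $\bar a\pm\vartheta$, where $\bar a\in[1/3,1]$ and $\vartheta\ge300^{-n}$.*

*(ii) For every deterministic procedure that adaptively requests at most $B$ products $Av$, the transcript has the same law under $\nu_+$ and $\nu_-$.*

*Proof:* Write $A=2I+Z$. Define
$$\chi_j(Z)=\det(I-Z^2)^j\,\mathbb 1\{\|Z\|\le1\},\qquad\mathcal I_j=\int_{\mathbb S^n}\chi_j,\qquad\beta=n+1.$$
The polynomial $\det(I-Z^2)$ vanishes when $\|Z\|=1$, so $\chi_\beta$ is $C^n$ with compact support. Put $\nu=\mathcal D\chi_\beta/\mathcal I_\beta$. This function is continuous, is invariant under orthogonal conjugation, and has integral zero. We take $\nu_\pm$ to be its normalized positive and negative parts, labeled so that $\nu_+$ gives the larger mean. Then
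$$\vartheta=\Big|\int(A^{-1})_{11}\,\nu\Big|\Big/\int|\nu|.$$
The computation below shows that $\nu\not\equiv0$.

(i) Differentiate the case $k=n$ of Lemma 5 with respect to the exponent at $0$. This gives $\mathcal D\log\det A=2^{1-n}(n-1)!/\det A$. Applying $\partial_{11}$, we obtain
$$\mathcal D(A^{-1})_{11}=-2^{1-n}(n-1)!\,\frac{(A^{-1})_{11}}{\det A}.$$
On the support of $\chi_\beta$, the last fraction is at least $3^{-n-1}$. Integration by parts gives
$$\Big|\int(A^{-1})_{11}\,\nu\Big|\ge2^{1-n}3^{-n-1}(n-1)!.\tag{28}$$

To bound $\int|\nu|$, we use the expansion of the determinant of a sum, which gives the product rule
$$\mathcal D(\psi_1\psi_2)=\sum_{|\mathsf I|=|\mathsf J|}\pm\big(\det(\partial_{\mathsf I\mathsf J})\psi_1\big)\big(\det(\partial_{\mathsf I^c\mathsf J^c})\psi_2\big).$$
Apply it to $\psi_1=\det(I+Z)^\beta$ and $\psi_2=\det(I-Z)^\beta$. By invariance we may evaluate at $Z=\mathrm{diag}(z_1,\dots,z_n)$ with $|z_a|<1$. By Lemma 5, only the terms with $\mathsf I=\mathsf J$ survive. Every factor $\beta+j/2$ is at most $2n$, so
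$$|\mathcal D\chi_\beta(Z)|\le(2n)^n\chi_{\beta-1}(Z)\sum_{\mathsf I\subseteq[n]}\prod_{a\notin\mathsf I}(1+z_a)\prod_{a\in\mathsf I}(1-z_a)=(4n)^n\chi_{\beta-1}(Z).$$
Restricting the integral to $\|Z\|\le1/2$ shows that $\mathcal I_\beta\ge(3/4)^{n\beta}2^{-n(n+1)/2}\mathcal I_0$. By Hölder's inequality,
$$\mathcal I_{\beta-1}/\mathcal I_\beta\le(\mathcal I_0/\mathcal I_\beta)^{1/\beta}\le(4\sqrt2/3)^n\le2^n.$$
Hence $\int|\nu|\le(8n)^n$. With (28) and $n!\ge(n/e)^n$, this gives $\vartheta\ge\frac2{3n}(48e)^{-n}\ge300^{-n}$.

(ii) For a subspace $\mathcal V\subseteq\mathbb R^n$ of dimension at most $B$, let $\mathbb S_{\mathcal V}=\{Z\in\mathbb S^n:Z\mathcal V=0\}$. We claim that
$$\int_{\mathbb S_{\mathcal V}}\nu(Z_0+Z')\,dZ'=0\qquad\text{for all }Z_0\in\mathbb S^n.\tag{29}$$
By invariance, assume $\mathcal V\subseteq\mathrm{span}(\mathbf e_1,\dots,\mathbf e_B)$. Since $n-B>B$, every permutation of $[n]$ maps some $a>B$ to some $b>B$. Thus every monomial of $\mathcal D$ contains a derivative $\partial_{ab}$ along $\mathbb S_{\mathcal V}$. As $\chi_\beta$ has compact support, each monomial contributes zero to (29).

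Products with $A$ and with $Z$ carry the same information. Run the procedure on a standard Gaussian $Z\in\mathbb S^n$, with density $\phi$, and let $\mathcal V$ be the span of its queries. Given the transcript, $Z=Z_0+Z'$, where $Z_0\perp\mathbb S_{\mathcal V}$ is known and $Z'$ is standard Gaussian on $\mathbb S_{\mathcal V}$. This follows by induction: each query is determined by the earlier answers, and its answer reveals exactly the component of $Z'$ orthogonal to the new space $\mathbb S_{\mathcal V}$.

The density $\phi$ factors over this orthogonal decomposition. Hence the conditional mean of the bounded variable $\nu(Z)/\phi(Z)$ is a multiple of the integral in (29), which is zero. Consequently $\int\Theta\,\nu=\mathbb E[\Theta\,\nu(Z)/\phi(Z)]=0$ for every bounded measurable function $\Theta$ of the transcript. This proves (ii). ∎

### B. Proof of Theorem 1

We verify (18) and (19) with $J=0$. Fix an agent, omit its index, and write $H=H_{1,T}$. Thus $F_t$ now denotes this agent's function $F_{i,t}$.

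(i) *Starting errors.* Let $e_t=\|y_t-y_t^*(x_t)\|$. Fix $x^\circ\in\mathcal X$ and put
$$a_t=\|y_t-y^*_t(x^\circ)\|,\qquad o_t=\|y^*_{\tau_t}(x_{\tau_t})-y^*_t(x^\circ)\|\le L_yD+\sum_{l=\tau_t}^{t-1}\Delta_l.$$
The step from $y_t$ to $y_{t+1}$ contracts toward $y^*_{\tau_t}(x_{\tau_t})$. Hence $a_{t+1}\le\rho(a_t+o_t)+o_t+\Delta_t$. Since $\Pr(\tau_t\le l)=(1-\pi)^{t-l}$ for $1\le l\le t$, we have $\sum_t\mathbb Eo_t\le L_yDT+H/\pi$. Summing the recursion and using $e_t\le a_t+L_yD$ gives
$$\sum_t\mathbb E(1+e_t)\lesssim T+H.\tag{30}$$
Because $\theta/(1-\epsilon)<1$, Hölder's and Jensen's inequalities yield
$$\sum_tt^{-\theta}\,\mathbb E[(1+e_t)^\epsilon]\le\Big(\sum_tt^{-\theta/(1-\epsilon)}\Big)^{1-\epsilon}\Big(\sum_t\mathbb E(1+e_t)\Big)^\epsilon\lesssim S.\tag{31}$$

(ii) *Second moments.* For each round $r$, whether or not it is stored, let $d_r^0=0,d_r^1,d_r^2,\dots$ be the sequence of Lemma 2 for that round's triple, started from $(y_r,v_r)$. The lemma applies because each step of (6) preserves $\|v\|\le C_f/\mu$. The whole sequence is $\mathcal F_r$-measurable. Since $\min\{1,a\}\le a^{\epsilon/2}$,
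$$\|d_r^n-\nabla F_r(x_r)\|\lesssim\big((1+e_r)\rho^n\big)^{\epsilon/2}\qquad(n\ge0).\tag{32}$$
The event $\{\tau_t=r\}$ depends only on the agent's coins in rounds $r,\dots,t$. It is therefore independent of $\mathcal F_r$, and its probability is $\pi_{r,t}\ge\pi\rho^{\epsilon(t-r)/2}$. On this event,
$$\omega_t=(d_r^{t-r+1}-d_r^{t-r})/\pi_{r,t}.\tag{33}$$
By (31)–(33),
$$\begin{aligned}\mathbb E\sum_t\tau_t^{-\theta}(t-\tau_t+1)^3\|\omega_t\|^2&=\sum_{r=1}^Tr^{-\theta}\sum_{k=0}^{T-r}(k+1)^3\,\frac{\mathbb E\|d_r^{k+1}-d_r^k\|^2}{\pi_{r,r+k}}\\&\lesssim\sum_{r=1}^Tr^{-\theta}\,\mathbb E[(1+e_r)^\epsilon]\sum_{k\ge0}(k+1)^3\rho^{\epsilon k/2}\lesssim S.\end{aligned}\tag{34}$$
Since $\tau_t\le t$, this implies (18).

(iii) *Total error.* Let $w_t$ be adapted, with $\|w_t\|\le D$. By (33) and the independence noted above, the increments telescope in expectation:
$$\mathbb E\sum_t\langle\omega_t,w_{\tau_t}\rangle=\sum_{r=1}^T\sum_{t=r}^T\mathbb E\langle d_r^{t-r+1}-d_r^{t-r},w_r\rangle=\sum_{r=1}^T\mathbb E\langle d_r^{T-r+1},w_r\rangle.$$
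The left side of (19) is therefore equal to
$$\sum_{r=1}^T\mathbb E\langle\nabla F_r(x_r)-d_r^{T-r+1},w_r\rangle+\mathbb E\sum_t\langle\omega_t,w_{\tau_t}-w_t\rangle.\tag{35}$$
By (32), (30) and Jensen's inequality, the first term is at most a constant times
$$(T+H)^{\epsilon/2}\sum_{r=1}^T\rho^{\epsilon(T-r)/2}\lesssim(T+H)^\epsilon\le S,$$
where the last step uses $\epsilon<1-\theta$.

The second term in (35) is at most $\mathbb E\sum_t\sum_{l=\tau_t}^{t-1}\|\omega_t\|\,\|w_{l+1}-w_l\|$. By Cauchy–Schwarz, this is at most
$$\Big(\mathbb E\sum_t\sum_{l=\tau_t}^{t-1}l^{-\theta}(t-l)^2\|\omega_t\|^2\Big)^{1/2}\Big(\mathbb E\sum_{l<T}l^\theta\|w_{l+1}-w_l\|^2\sum_{t>l}(t-l)^{-2}\Big)^{1/2}.$$
The first factor is $\mathcal O(\sqrt S)$ by (34), and $\sum_{t>l}(t-l)^{-2}\le2$. This proves (19). Lemma 3 now gives (10)–(12). ∎

### C. Proof of Theorem 2

(i) *Oracle calls.* A Hessian is obtained from $p$ Hessian–vector products. One evaluation of $\Psi$ needs two Hessians, $2p$ inner gradients, one gradient of $f_{i,t}$ and one product with $\nabla^2_{xy}g_{i,t}$. This is $4p+2$ calls. The weights and the test in Step 3 use only quantities that occur in these evaluations. The total is at most $K+3(4p+2)$.

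(ii) *Failed tests.* Fix $i$, and let $a_t=\|y_{i,t+1}-y^*_{i,t}(x_{i,t})\|$ and $\eta=\delta/(2L)$. By (13),
$$a_{t+1}\le\rho^K(a_t+L_yD+\Delta_t)\le\tfrac12\big(a_t+\eta+[\Delta_t-R]_+\big).$$
Hence $[a_{t+1}-\eta]_+\le\frac12[a_t-\eta]_++\frac12[\Delta_t-R]_+$. With $J=\sum_{t<T}[\Delta_t-R]_+$, summation gives $\sum_t[a_t-\eta]_+\le2a_1+J$. If the test fails in round $t$, then $a_t>\delta/L=2\eta$. On every run, the number of failures is therefore at most $(2a_1+J)/\eta\lesssim1+J$.

(iii) *Regret and violation.* By Lemma 4, $\|\omega_{i,t}\|\lesssim1$, so (18) holds with $S=T^{1-\theta}$. The point $\bar y$ and the outcome of the test are $\mathcal F_t$-measurable. When the test succeeds, Lemma 4 gives $\mathbb E[\omega_{i,t}\mid\mathcal F_t]=\nabla F_{i,t}(x_{i,t})$. A failed round contributes at most $GD$ to the left side of (19). Hence (19) holds, and Lemma 3 completes the proof. ∎

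### D. Proof of Theorem 3

(i) *The instances.* Take $n,\nu_\pm,\bar a,\vartheta$ from Lemma 6. Let $m\ge1$ satisfy $mn\le p$, and put
$$T_0=\min\{T,\lfloor V/3\rfloor\}\ge\min\{T,V\}/6.$$
Fix a sign. For $t\le T_0$, let $A_t=\mathrm{diag}(A_t^1,\dots,A_t^m,I_{p-mn})$, where all blocks are drawn independently from $\nu_\pm$. For $t>T_0$, let $A_t=I/\bar a$. Define the unit vector $\mathbf b=m^{-1/2}\mathrm{col}(\mathbf e_1,\dots,\mathbf e_1,0)$. Take $\mathcal X=[-1,1]$, $h_{i,t}\equiv-1$ and
$$g_{1,t}(x,y)=\tfrac12y^\top A_ty-x\,\mathbf b^\top y,\qquad f_{1,t}(x,y)=\mathbf b^\top y-\bar ax.$$
The other agents have $f_{i,t}=0$ and $g_{i,t}=\|y\|^2/2$. Then $y^*_{1,t}(x)=xA_t^{-1}\mathbf b$, and
$$f_t(x)=\zeta_tx/N,\qquad\zeta_t=\mathbf b^\top A_t^{-1}\mathbf b-\bar a\in[-1,1].$$
For $t\le T_0$, the number $\zeta_t$ is an average of $m$ independent variables, each with mean $\pm\vartheta$ and range of length at most $1$. For $t>T_0$ it is zero.

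The assumptions hold with absolute constants, and $\|y^*_{i,t}(x)\|\le1$ on $\mathcal X$. The matrix changes at most $T_0$ times. Each change adds at most $1$ to $H_{1,T}$ and at most $2$ to $E_{1,T}$. Hence $\Delta_t\le1$ and $H_{1,T}+E_{1,T}\le3T_0\le V$.

(ii) *Static regret.* Each counted evaluation of $g_{1,t}$ or its derivatives can be answered from one product with each block of $A_t$. Condition on the randomness of the algorithm and on all blocks but one. The run is then a deterministic procedure that requests at most $B$ products with the remaining block. By Lemma 6(ii), changing the law of this block from $\nu_+$ to $\nu_-$ does not change the law of the decisions. Changing the blocks one at a time shows that the decisions have the same law under both signs.

The average decision $\bar x_t$ is chosen before $g_{1,t}$ can be queried, so it is independent of $A_t$. Against the constant comparator $u=\mp1$,
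$$\mathbb E_\pm[\text{Net-Reg}(T;u)]=\frac1N\sum_{t\le T_0}\mathbb E_\pm[\zeta_t(\bar x_t\pm1)]=\frac\vartheta N\sum_{t\le T_0}(1\pm\mathbb E\bar x_t).$$
For one of the two signs this is at least $\vartheta T_0/N$. Take $m=1$. For that sign, some realization of the matrices satisfies (17).

(iii) *A common minimizer.* Now take $m=\lceil\vartheta^{-2}\log(4T/\vartheta)\rceil$. Then $mn\le c_B\log(2T)$ for a suitable $c_B$. Use a sign for which the expectation in (ii) is at least $\vartheta T_0/N$. Let $\mathcal A$ be the event that $\pm\zeta_t>0$ for all $t\le T_0$. By Hoeffding's inequality,
$$\Pr(\mathcal A^c)\le Te^{-2m\vartheta^2}\le\vartheta/4.$$
The regret never exceeds $2T_0/N$, so
$$\mathbb E_\pm\big[\text{Net-Reg}(T;u)\,\mathbb 1_{\mathcal A}\big]\ge\vartheta T_0/(2N).$$
Hence some realization in $\mathcal A$ has expected regret at least $\vartheta T_0/(2N)$, which implies (17). For this realization, $u=\mp1$ solves (2) in every round. Taking $x_t^*=u$ gives $P_T=0$ and $\text{Net-Reg}(T)=\text{Net-SReg}(T)$. ∎

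## References

[1] F. Li, X. Yi, G. Wen, Y. Shi, T. Chai, and T. Yang, "Dynamic regret and tightened constraint violation for communication-efficient distributed online bilevel optimization," arXiv:2610.26911, 2026.

[2] D. A. Tarzanagh, P. Nazari, B. Hou, L. Shen, and L. Balzano, "Online bilevel optimization: Regret analysis of online alternating gradient methods," in *AISTATS*, 2024.

[3] S. Lin, D. Sow, K. Ji, Y. Liang, and N. Shroff, "Non-convex bilevel optimization with time-varying objective functions," in *NeurIPS*, 2023.

[4] J. Bohne, D. Rosenberg, G. Kazantsev, and P. Polak, "Online nonconvex bilevel optimization with Bregman divergences," preprint, 2024.

[5] T. Jia, H. Wang, and C. Chen, "Achieving better local regret bound for online non-convex bilevel optimization," arXiv:2602.06457, 2026.

[6] D. McLeish, "A general method for debiasing a Monte Carlo estimator," *Monte Carlo Methods Appl.*, vol. 17, 2011.

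[7] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[8] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," in *NeurIPS*, 2021.

[9] Y. Hu, J. Wang, Y. Xie, A. Krause, and D. Kuhn, "Contextual stochastic bilevel optimization," in *NeurIPS*, 2023.

[10] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *NeurIPS*, 2024.

[11] K. Yu, J. Lee, and D. Lee, "Constrained online convex optimization without Slater's condition," arXiv:2606.31480, 2026.

[12] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867, 2025.

[13] D. Sarkar and A. Sinha, "Improved guarantees for constrained online convex optimization via self-contraction," preprint, 2026.

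[14] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization," arXiv:2603.20671, 2026.

[15] X. Yi et al., "Distributed online convex optimization with time-varying constraints: Tighter cumulative constraint violation bounds under Slater's condition," *IEEE Trans. Autom. Control*, 2025.

[16] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *NeurIPS*, 2018.

[17] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *COLT*, 2020.

[18] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599, 2023.

[19] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

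[20] S. Caracciolo, A. D. Sokal, and A. Sportiello, "Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians," *Adv. Appl. Math.*, vol. 50, 2013; arXiv:1105.6270.
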